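# Favors or Information: What Two Exams Identify When the Error Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jury may treat connected candidates differently because it favors them or because it knows more about them. Bramoullé and Huremović separate the two effects by assuming that the latent error of unconnected candidates has a known distribution. We keep their full support condition and drop this assumption. In its place we use two exams that grade alike and have different, unknown thresholds. When the jury's extra information is independent of the latent error, the bonus from favors and the distribution of this information are identified up to scale in two cases. In the first, the true error has an exponential tail and the information has an exponential moment of the same order, which cannot be lowered. In the second, the true error distribution is log-concave with a tail that is not too thin, and the information is bounded above. Competing explanations of the data face no tail or shape restriction. Outside these cases we obtain bounds on the bonus, which are sharp when both error distributions are unrestricted. With a single exam, even the sign of the bonus can be unidentified.

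## 1 Introduction

Ties to a jury affect promotion in universities (Zinovyeva and Bagues, 2015) and in politics (Jia et al., 2015). The jury may be lowering the bar for its friends, or it may simply know them better. The first explanation calls for conflict-of-interest rules. Under the second, such rules throw away useful knowledge.

Bramoullé and Huremović (2026), henceforth BH, measure both effects from promotion decisions alone. Their Theorem 1 identifies the bonus $B$ given to connected candidates and the distribution of these candidates' latent error, without restricting how grades depend on observables. It requires full support and an *anchor*: the error distribution of unconnected candidates must be known. BH take it to be logistic, and point out that identification fails without an anchor. The assumption is hard to justify, since it describes what the jury sees and the researcher does not. It also matters: as we show below, changing the anchor can reverse the sign of $B$.

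We study what a second exam can do in its place. Suppose two exams grade unconnected candidates in the same way but have different thresholds, as in BH's specifications with exam fixed effects. Match each candidate with a stronger one, whose chances in the hard exam equal the first candidate's chances in the easy exam. The two are exactly one threshold gap apart. Repeating the match builds a ladder of equally spaced candidates. Between the rungs, the grade scale remains unknown up to a periodic distortion. The question is how far this distortion can contaminate the measurement of favors and information.

The analysis has three parts, all under full support. First, we give conditions for exact identification up to scale (Theorem 1). Assume that the extra information is independent of the latent error. It then suffices that the true error have an exponential tail and the information a matching exponential moment. It also suffices that the true error distribution be log-concave, with a mild growth condition, and the information be bounded above. The researcher need not know that these conditions hold, because they are not imposed on competing structures. A researcher who does impose log-concavity can, under the same growth condition, dispense with independence and boundedness. These results carry over to BH's extended model.

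Second, we compute the identified set for $B$ when both error distributions are unrestricted (Theorem 2). It is obtained by summing the causal effect of a connection along a ladder, and it can be very small. If the true error is logistic, the information is independent, and the thresholds are one logit unit apart, every value in the set is within $7\times10^{-8}$ of the truth.

Third, we show that some input like the second exam is needed. Suppose connections help weak candidates and hurt strong ones, with a single crossing and under endpoint conditions stated in Theorem 3. Then one exam is compatible with every atomless, mean-zero distribution of the information, and with both signs of $B$. Each such distribution corresponds to exactly one structure.

This paper adds to the literature on discrimination with unequal variances. Heckman (1998) explains the problem, Neumark (2012) solves it for normal errors, and BH free one of the two error distributions. We free both. Martin and Marx (2022) give a test of prejudice that is valid whatever decision-makers learn. Their aim is to detect prejudice, whereas ours is to measure both effects.

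It also builds on work on index models with an unknown link. Matzkin (1992), Horowitz (2001) and Fosgerau and Kristensen (2020) rely on a known component of the index, on homogeneity, or on continuous variation in two additive components. Closest to us are Ridder (1990) and Abbring and Ridder (2015), who allow a discrete shifter in duration models. The periodic ambiguity in our Lemma 1 is the one that arises there. Abbring and Ridder remove it by regular-variation conditions that restrict the competing specifications. To our knowledge, what is new here is that independence removes it without such restrictions, and that its effect on $B$ can be computed exactly and bounded. The mathematical tools we borrow are credited where they are used.

Section 2 treats the benchmark model and Section 3 the extended model. Section 4 considers a single exam, and Section 5 concludes.

## 2 Benchmark model

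We start from BH's model and omit candidate subscripts. Ability is $\varphi(\mathbf x)+u+v$. The researcher sees $\mathbf x$, the jury sees $\mathbf x$ and $v$, and $u$ is independent of both. The variables $u$ and $v$ have mean zero, and connections are conditionally random.

An unconnected candidate receives the grade $\varphi(\mathbf x)+v$. For a connected candidate the jury also sees a signal $\theta$, and the grade is $\varphi(\mathbf x)+B+w$, where
$$w=v+\varepsilon,\qquad \varepsilon=\mathbb E(u\mid\theta,\mathbf x,v).$$
Throughout, $(u,\theta,v)$ is independent of $\mathbf x$. Let $\Lambda_0$ and $\Lambda_1$ be the distribution functions of $-v$ and $-w$. With the threshold at zero, unconnected and connected candidates are promoted with probabilities
$$\mathbb P_0(\mathbf x)=\Lambda_0(\varphi(\mathbf x)),\qquad \mathbb P_1(\mathbf x)=\Lambda_1(\varphi(\mathbf x)+B).\tag{1}$$

In a second exam, unconnected candidates with the same range of observables are promoted with probability
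$$\mathbb P_0'(\mathbf x)=\Lambda_0(\varphi(\mathbf x)+t),\tag{2}$$
where $t\neq0$ is unknown. The data reveal its sign. We take $t>0$, the other case being identical with $|t|$ in place of $t$. No data on connected candidates in the second exam are needed.

A *structure* is a list $(\varphi,B,\Lambda_0,\Lambda_1,t)$ in which $\Lambda_0$ and $\Lambda_1$ are continuous, strictly increasing distribution functions with mean zero, and $\varphi$ takes every real value (*full support*). It is *independent* if $w$ is distributed as $v+\varepsilon$ with $\varepsilon$ independent of $v$. This is the consequence of BH's independence assumption, $(u,\theta)\perp(\mathbf x,v)$. Any mean-zero law of $\varepsilon$ can arise, by taking $u=\theta=\varepsilon$.

An *alternative* is any structure that generates the true promotion probabilities, and its components carry tildes. The unit in which grades are measured is arbitrary, so in Sections 2 and 3 we scale alternatives to have $\tilde t=t$.

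Write $X_0=-v$ and $X_1=-w-B$, with distribution functions $F_0=\Lambda_0$ and $F_1=\Lambda_1(\cdot+B)$. Then
$$B=\int_{\mathbb R}(F_1-F_0)\,ds.\tag{3}$$
In an independent structure, with $\eta=B+\varepsilon$,
$$F_1(s)=\mathbb E F_0(s+\eta).\tag{4}$$

**Lemma 1.** *For every alternative there is an increasing homeomorphism $f$ of $\mathbb R$ such that*
$$\tilde\varphi=f\circ\varphi,\qquad \tilde F_j\circ f=F_j\ \ (j=0,1),\qquad f(s+t)=f(s)+t,\qquad \mathbb Ef(X_0)=0.$$
*Conversely, every increasing homeomorphism with the last two properties defines an alternative.*

*Proof.* Put $f=\tilde F_0^{-1}\circ F_0$. The first three properties follow from (1), (2) and full support. The last holds because $f(X_0)$ has distribution function $\tilde\Lambda_0$. For the converse, $f-\mathrm{id}$ is periodic, hence bounded, so $f(X_1)$ is integrable. Set $\tilde\varphi=f\circ\varphi$ and $\tilde B=-\mathbb Ef(X_1)$, and let $\tilde\Lambda_0,\tilde\Lambda_1$ be the distribution functions of $f(X_0)$ and $f(X_1)+\tilde B$. ∎

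We write $h=f^{-1}$. If $h-\mathrm{id}$ is constant, then $\mathbb Ef(X_0)=0$ forces $f=\mathrm{id}$, and by (3) the alternative is the true structure.

Independence restricts $f$ further. An independent alternative must satisfy (4) on the distorted scale, and far in the tail this forces its increments $\tilde\eta$ to be periods of the distortion. Such increments have the same length on both scales.

To state the result, call $\Lambda_0$ *regular* if $\log\Lambda_0$ is concave and $\log(-\log\Lambda_0(s))=o(|s|)$ as $s\to-\infty$. The logistic, normal, Laplace and complementary log-log links are all regular.

**Theorem 1.** *Consider the benchmark model with two exams and full support.*

*(i) Let the true structure be independent and satisfy one of the following:*

- *(a) $\Lambda_0(s)\sim Ce^{\lambda s}$ as $s\to-\infty$ for some $C,\lambda>0$, and $\mathbb Ee^{\lambda\varepsilon}<\infty$;*
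- *(b) $\Lambda_0$ is regular and $\varepsilon$ is bounded above.*

*Then every independent alternative has $\tilde B=B$, and $\tilde\varepsilon$ has the law of $\varepsilon$. Unless $B+\varepsilon$ is concentrated on $(t/k)\mathbb Z$ for some integer $k\ge1$, that alternative is the true structure.*

*(ii) If $\Lambda_0$ is regular, every alternative with log-concave $\tilde\Lambda_0$ is the true structure. Here independence is not required.*

*Proof of Theorem 1.* We begin with a fact about a regular $F_0$. Let $\kappa$ be the right derivative of $\log F_0$, which is positive and nonincreasing. There are integers $n_j\to\infty$ such that
$$\kappa(s-n_jt)/\kappa(-n_jt)\to1\quad\text{uniformly for $s$ in compact sets.}\tag{5}$$
Indeed, for each $j\geq 1$ the ratio $\kappa(-(n+j)t)/\kappa(-(n-j)t)$ has lower limit one as $n\to\infty$. Otherwise $\kappa(-nt)$ would grow at least geometrically, and so would $-\log F_0(-nt-1)\ge\kappa(-nt)$, contradicting regularity. Choose $n_j\ge j$ at which this ratio is below $1+1/j$. Monotonicity of $\kappa$ gives (5).

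*Part (i).* Equation (4) in both structures, together with Lemma 1, gives
$$\mathbb EF_0\big(h(y+\tilde\eta)-nt\big)=\mathbb EF_0\big(h(y)+\eta-nt\big)\qquad(y\in\mathbb R,\ n\in\mathbb Z).\tag{6}$$
Let $\Gamma$ be the group of periods of $h-\mathrm{id}$. It is closed and contains $t$, so it is either $\mathbb R$ or $(t/k)\mathbb Z$ for some $k$. Steps 1 and 2 show that $\tilde\eta\in\Gamma$ almost surely.

*Step 1: case (a), and case (b) with $\kappa$ bounded.* In the latter case put $\lambda=\sup\kappa$. In both cases $M=\mathbb Ee^{\lambda\eta}$ is finite, and the functions $g_n(s)=F_0(s-nt)/F_0(-nt)$, $n\geq0$, satisfy
$$g_n(s)\to e^{\lambda s},\qquad g_n(s)\le C'(1+e^{\lambda s})$$
for a constant $C'$.

Divide (6) by $F_0(-nt)$ and let $n\to\infty$. The right side tends to $Me^{\lambda h(y)}$. By Fatou's lemma, $\mathbb Ee^{\lambda h(y+\tilde\eta)}$ is finite, so dominated convergence applies to the left side as well. In terms of the positive, continuous, $t$-periodic function $r(y)=e^{\lambda(h(y)-y)}$, the limit reads
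$$\mathbb E\big[e^{\lambda\tilde\eta}\,r(y+\tilde\eta)\big]=M\,r(y).$$
This is an equation of the type studied by Choquet and Deny (1960), and on the circle it can be solved directly. Integrating over a period gives $\mathbb Ee^{\lambda\tilde\eta}=M$. Hence
$$\mathbb E\Big[e^{\lambda\tilde\eta}\int_0^t\big(r(y+\tilde\eta)-r(y)\big)^2dy\Big]=2M\int_0^tr^2-2M\int_0^tr^2=0.$$
So $\tilde\eta$ is almost surely a period of $r$, that is, $\tilde\eta\in\Gamma$.

*Step 2: case (b) with $\kappa$ unbounded.* Now
$$F_0(s-c)/F_0(s)\to0\quad\text{as }s\to-\infty,\text{ for every }c>0.\tag{7}$$
We may assume that $\Gamma$ is discrete. At each point of $\Gamma$, subtract from the laws of $\eta$ and $\tilde\eta$ the smaller of their two masses. The remainders $\nu$ and $\tilde\nu$ have equal total mass and no common atom in $\Gamma$. The subtracted masses contribute equally to the two sides of (6), so
$$\int F_0\big(h(y+z)-nt\big)\,\tilde\nu(dz)=\int F_0\big(h(y)+z-nt\big)\,\nu(dz).\tag{8}$$

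It suffices to show that the remainders vanish. Suppose they do not, and let $b<\infty$ and $\tilde b$ be the suprema of their supports. By (7), if the argument of $F_0$ reached higher on one side of (8) than on the other, the ratio of the first side to the second would tend to infinity with $n$. Hence $\tilde b$ is finite and $h(y+\tilde b)=h(y)+b$ for all $y$. Iterating this identity and using that $h-\mathrm{id}$ is bounded, we get $\tilde b=b\in\Gamma$.

Next divide (8) by $F_0(h(y)+b-nt)$ and let $n\to\infty$. By (7), $\tilde\nu\{b\}=\nu\{b\}$, so both are zero. Let $W$ and $\tilde W$ be distributed as $b-z$ under the normalized measures $\nu$ and $\tilde\nu$. They are almost surely positive and have $0$ in their supports. Since $b\in\Gamma$, equation (8) becomes
$$\mathbb EF_0\big(h(y-\tilde W)\big)=\mathbb EF_0\big(h(y)-W\big)\qquad(y\in\mathbb R).\tag{9}$$

We apply (9) at two places. Since $h-\mathrm{id}$ is periodic and not constant, there are $y'<y''$ and $\beta\in(0,1)$ with $h(y'')-h(y')<\beta(y''-y')$. Let $y_1$ minimize $h(y)-\beta y$ on $[y',y'']$, so that $c=y_1-y'>0$. Let $y_2\ge y_1$ be a global maximizer of $h-\mathrm{id}$. Then
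$$h(y_1-z)\ge h(y_1)-\beta z\ \ (0\le z\le c),\qquad h(y_2-z)\le h(y_2)-z\ \ (z\ge0).$$
Put $s_i=h(y_i)-n_jt$, so that $s_1\le s_2$. We obtain
$$\mathbb E\Big[\frac{F_0(s_1-\beta\tilde W)}{F_0(s_1)};\tilde W\le c\Big]\le\mathbb E\frac{F_0(s_1-W)}{F_0(s_1)}\le\mathbb E\frac{F_0(s_2-W)}{F_0(s_2)}\le\mathbb E\frac{F_0(s_2-\tilde W)}{F_0(s_2)}.$$
The outer inequalities come from (9) at $y_i-n_jt$, and the middle one from log-concavity.

Fix $\beta'\in(\beta,1)$ and let $K=\kappa(s_2)$, which tends to infinity with $j$. The last integrand is at most $e^{-K\tilde W}$. By (5), for large $j$ the first integrand is at least $e^{-\beta'K\tilde W}$ on $\{\tilde W\le c\}$. Therefore
$$e^{-\beta'Kc}\,\mathbb E\big[1-e^{-(1-\beta')K\tilde W};\tilde W\le c\big]\le\mathbb E\big[e^{-\beta'K\tilde W}-e^{-K\tilde W};\tilde W\le c\big]\le e^{-Kc}.$$
The expectation on the left tends to $\Pr(0<\tilde W\le c)>0$. As $\beta'<1$, this is a contradiction.

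*Step 3: conclusion.* Since $\tilde\eta\in\Gamma$, equation (6) gives $\mathbb EF_0(s+\tilde\eta)=\mathbb EF_0(s+\eta)$ for all $s$. Under (a) or (b), both $\int e^{-zs}F_0(s)\,ds$ and $\mathbb Ee^{z\eta}$ are finite for all small $z>0$. Multiplying by $e^{-zs}$ and integrating yields $\mathbb Ee^{z\tilde\eta}=\mathbb Ee^{z\eta}$ on an open interval. So $\tilde\eta$ and $\eta$ have the same law, and hence so do $\tilde\varepsilon$ and $\varepsilon$, with $\tilde B=B$. In particular $\eta\in\Gamma$ almost surely. If $\eta$ is concentrated on no lattice $(t/k)\mathbb Z$, then $\Gamma=\mathbb R$ and $h-\mathrm{id}$ is constant.

*Part (ii).* This is the classical argument for convex solutions of Abel's equation (see Kuczma, 1968). By (5),
$$h(y)=\lim_j\frac{\log F_0(h(y)-n_jt)-\log F_0(-n_jt)}{\kappa(-n_jt)}.$$
Since $F_0(h(y)-n_jt)=\tilde\Lambda_0(y-n_jt)$, each term is concave in $y$. So $h-\mathrm{id}$ is concave and bounded, hence constant. ∎

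Case (a) covers a logistic error with, for instance, normal information. Given the exponential tail, its moment condition is observable: by (4), $\mathbb P_1/\mathbb P_0\to\mathbb Ee^{\lambda\eta}\in(0,\infty]$ as $\mathbb P_0\to0$. Appendix A shows that the exponent $\lambda$ cannot be replaced by a smaller one. Case (b) applies to every regular link when $u$ is bounded above. Part (ii) covers the heteroscedastic logit of BH and the probit of Neumark (2012).

We next ask what remains without tail or shape conditions. The data reveal two functions on $(0,1)$, defined by
$$\mathbb P_1(\mathbf x)-\mathbb P_0(\mathbf x)=\Delta(\mathbb P_0(\mathbf x)),\qquad \mathbb P_0'(\mathbf x)=T(\mathbb P_0(\mathbf x)).$$
Thus $\Delta(p)$ is the causal effect of a connection on a candidate with baseline chances $p$, and $T$ moves one rung up the ladder. With $T^k$ denoting iterates, the total effect along the ladder through $p$ is
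$$S(p)=\sum_{k\in\mathbb Z}\Delta(T^k(p)).$$

**Theorem 2.** *Consider the benchmark model with two exams and full support.*

*(i) The series $S$ converges and attains its minimum and maximum. Over all alternatives, independent or not, $\tilde B/t$ takes exactly the values in $(\min S,\max S)$, or the single value of $S$ if $S$ is constant.*

*(ii) Let the true structure be independent. Let $\chi$ be the characteristic function of $v$, and put $\xi_m=2\pi m/t$. Every alternative satisfies*
$$|\tilde B-B|\le\frac{2t}{\pi}\sum_{m\ge1}\frac{|\chi(\xi_m)|}{m}.\tag{10}$$
*Every independent alternative also satisfies, for $|\xi|<\pi/t$,*
$$|\chi(\xi)|\,\big|\mathbb Ee^{i\xi\tilde\eta}-\mathbb Ee^{i\xi\eta}\big|\le\frac{2}{\cos(\xi t/2)}\sum_{m\ne0}|\chi(\xi+\xi_m)|.\tag{11}$$

*Proof of Theorem 2.* (i) Let $D=F_1-F_0$. We have $|D|\le F_0+F_1$ and $|D|\le2-F_0-F_1$. These bounds are monotone, and integrable on the negative and positive half-line respectively. So
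$$\Sigma(s)=\sum_kD(s+kt)=S(F_0(s))$$
converges absolutely and uniformly on $[0,t]$, and is continuous and periodic. By (3) and Lemma 1,
$$\tilde B=\int_{\mathbb R}D\,df=\int_0^t\Sigma\,df.$$
By Lemma 1 again, $df/t$ ranges over all atomless probability measures with support $[0,t]$. The corresponding averages of $\Sigma$ form a convex set. They come arbitrarily close to both extreme values of $\Sigma$, and reach neither unless $\Sigma$ is constant.

(ii) In each inequality we may assume that the series is finite. Let $\psi$ and $\tilde\psi$ be the characteristic functions of $\eta$ and $\tilde\eta$. The mean of $\Sigma$ is $B/t$. For $m\neq0$, integration by parts gives its $m$th Fourier coefficient:
$$\frac1t\int_{\mathbb R}D(s)e^{-i\xi_ms}\,ds=\frac{\chi(\xi_m)(\psi(\xi_m)-1)}{2\pi im}.\tag{12}$$
This has modulus at most $|\chi(\xi_m)|/(\pi|m|)$. Summing over $m\ne0$ bounds $|\Sigma-B/t|$, and (10) follows from part (i).

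For (11), let $\sum_mc_me^{-i\xi_ms}$ be the Fourier series of the periodic function $e^{-i\xi(f(s)-s)}$. Clearly $|c_m|\le1$. Since $f$ is increasing and $f(s+t)=f(s)+t$, the oscillation of $f-\mathrm{id}$ is at most $t$. The phase therefore stays in an interval of length $|\xi|t<\pi$, and $|c_0|\ge\cos(\xi t/2)$.

Independence of the alternative gives $\mathbb Ee^{-i\xi f(X_1)}=\tilde\psi(\xi)\,\mathbb Ee^{-i\xi f(X_0)}$. Insert the Fejér means of the series, which converge uniformly, and pass to the limit:
$$\sum_mc_m\,\chi(\xi+\xi_m)\big[\psi(\xi+\xi_m)-\tilde\psi(\xi)\big]=0.$$
Isolating the term $m=0$ proves (11). ∎

Three comments are in order. First, (3) is the kind of integral used with a special regressor (Lewbel, 2000). Here the regressor is unobserved, but $tS$ is an observable trapezoidal sum for the integral. Bound (10) reflects the well-known accuracy of that rule for smooth integrands (Trefethen and Weideman, 2014).

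Second, the bound is numerically small. For a standard logistic error, $\chi(\xi)=\pi\xi/\sinh(\pi\xi)$, and (10) becomes
$$|\tilde B-B|\le4\pi\sum_{m\ge1}\frac1{\sinh(2\pi^2m/t)},$$
whatever the law of $\varepsilon$. This is below $7\times10^{-8}$ at $t=1$ and below $0.002$ at $t=2$. For comparison, the estimates of $B$ in BH's Table 1 range from $0.22$ to $1.46$. If their anchor is correct and information is independent, knowing the anchor adds almost no identifying power for $B$ at such gaps.

Third, sharpness in part (i) refers to equations (1) and (2) with $\Lambda_1$ unrestricted, as in BH's semiparametric model. The primitives also imply $\mathbb E(w\mid v)=v$. If this or independence is imposed on alternatives, the interval remains valid but need not be sharp.

## 3 Extended Model

BH's Theorem 2 lets favors and information depend on a profile of connections $\mathbf c$ and on included observables $\mathbf z$. The promotion probability is then
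$$\Lambda_{\mathbf c,\mathbf z}\big(\varphi(\mathbf x,\mathbf z)+B(\mathbf c,\mathbf z)\big),\qquad B(\mathbf 0,\mathbf z)=0,$$
and their result needs a known anchor $\Lambda_{\mathbf 0,\mathbf z}$ for every $\mathbf z$. Suppose instead that unconnected candidates are also observed in a second exam, with threshold gap $t$. One well-behaved type of connection then identifies the effects of all the others.

**Corollary 1.** *Fix $\mathbf z$, and assume full support for every profile and in the second exam. Suppose that, for one profile $\mathbf c^*\ne\mathbf 0$, the true structure and the alternative are independent, and the true structure satisfies (a) or (b) with atomless $\varepsilon$. Then the two agree on $\varphi(\cdot,\mathbf z)$, and on $B(\mathbf c,\mathbf z)$ and $\Lambda_{\mathbf c,\mathbf z}$ for every $\mathbf c$. The same holds if, instead, $\Lambda_{\mathbf 0,\mathbf z}$ is regular and $\tilde\Lambda_{\mathbf 0,\mathbf z}$ is log-concave.*

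*Proof.* The map $f=\tilde\Lambda_{\mathbf 0,\mathbf z}^{-1}\circ\Lambda_{\mathbf 0,\mathbf z}$ of Lemma 1 is the same for every profile. By Theorem 1 it is the identity. Now apply (3) to each profile. ∎

Further exams tighten the results. A second gap $t'$ gives $f(s+t')=f(s)+\tilde t'$, and $\tilde t'=t'$ because $f-\mathrm{id}$ is bounded. So $f-\mathrm{id}$ is invariant under the group generated by all the gaps. If this group is $d\mathbb Z$, Theorems 1 and 2 apply with $d$ in place of $t$. Otherwise it is dense and $f$ is the identity, by a dense-orbit argument like that of D'Haultfœuille and Février (2015).

## 4 A Single Exam

We now drop (2), so that an alternative need only reproduce (1). BH's argument for non-identification transforms the grade scale, which need not preserve independence. In view of Theorem 1, one might hope that independence alone is enough. It is not.

Put $\Delta(0)=\Delta(1)=0$ and $H(p)=p+\Delta(p)$, an increasing homeomorphism of $[0,1]$. By (4), an independent structure fits the data when
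$$\mathbb EF_0(s+B+\varepsilon)=H(F_0(s)).\tag{13}$$
This is the equation of a traveling front with profile $F_0$ and speed $B$. Existence and uniqueness results for such fronts are due to Lui (1983), Chen (1997) and Coutinho and Fernandez (2004), among others. Our contribution here is their use for identification. We give a proof suited to our hypotheses, using the sliding method (Berestycki and Nirenberg, 1991) and a dilation device of Yagisita (2009).

**Theorem 3.** *Consider a single exam with full support. Suppose $\Delta$ is strictly increasing near $0$ and near $1$.*

*(i) Two independent structures that fit the data and have the same atomless law of $\varepsilon$ coincide.*

*(ii) Suppose also that $\Delta$ has exactly one zero in $(0,1)$, and that $|\Delta(p)|\ge c\,p(1-p)$ near both endpoints for some $c>0$. Then every atomless law with mean zero is the law of $\tilde\varepsilon$ in some independent alternative. Both signs of $\tilde B$ occur.*

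*Proof of Theorem 3.* Choose $\rho\in(0,1/4)$ such that $\Delta$ is strictly increasing on $[0,2\rho]$ and on $[1-2\rho,1]$. Then $\Delta(\rho)>0>\Delta(1-\rho)$. Any solution of (13) with a continuous distribution function satisfies
$$-\Pr(\eta<0)\le\Delta\le\Pr(\eta>0),\tag{14}$$
so $\eta$ takes both signs. If $\eta$ is also atomless, its support contains points $z_1>0>z_2$ with irrational ratio, and $\mathbb Nz_1+\mathbb Nz_2$ is dense. Hence:

$(\ast)$ a nonempty closed set $Z$ with $Z+\operatorname{supp}\eta\subset Z$, or with $Z-\operatorname{supp}\eta\subset Z$, equals $\mathbb R$.

*Part (i).* Label the structures so that $\tilde B\ge B$. Then $\mathbb E\tilde F_0(s+\eta)\le H(\tilde F_0(s))$, strictly if $\tilde B>B$. The function
$$m(a)=\sup_s\,[F_0(s)-\tilde F_0(s+a)]$$
is continuous and nonincreasing, with limits $1$ and $0$.

Suppose $0<m(a)\le\rho$. The supremum is attained at some $s_a$. With $p=F_0(s_a)$ and $q=\tilde F_0(s_a+a)$,
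$$H(p)-H(q)\le\mathbb E\big[F_0(s_a+\eta)-\tilde F_0(s_a+a+\eta)\big]\le p-q.$$
So $\Delta(p)\le\Delta(q)$ although $p>q$. This requires $p>2\rho$ and $q<1-2\rho$, and hence $p,q\in[\rho,1-\rho]$. Thus $s_a$ and $s_a+a$ lie in fixed compact sets, and the set of such $a$ is bounded.

It follows that $m$ has a smallest zero $a^*$. We have $F_0\le\tilde F_0(\cdot+a^*)$, and letting $a\uparrow a^*$ shows that the set $Z$ where equality holds is nonempty. For $s\in Z$,
$$H(F_0(s))=\mathbb EF_0(s+\eta)\le\mathbb E\tilde F_0(s+a^*+\eta)\le H(\tilde F_0(s+a^*))=H(F_0(s)).$$
Both inequalities are therefore equalities. The second gives $\tilde B=B$, and the first gives $Z+\operatorname{supp}\eta\subset Z$. By $(\ast)$, $Z=\mathbb R$. Zero means give $a^*=0$, and (1) determines the other components.

*Part (ii).* Let $\alpha$ be the zero of $\Delta$, and let $\zeta$ have the given law. Choose $L>0$ with $\Pr(|\zeta|\ge L)\le\min\{\Delta(\rho),-\Delta(1-\rho)\}$. On nondecreasing functions $U:\mathbb R\to[0,1]$ define the order-preserving map
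$$Q_nU(s)=H^{-1}\Big(\mathbb EU\big((1+\tfrac1n)s+\zeta\big)\Big).$$
Let $\underline U=(1-\rho)\mathbf 1\{s\ge nL\}$ and $\overline U=\rho+(1-\rho)\mathbf 1\{s>-nL\}$. The choice of $L$ gives $Q_n\underline U\ge\underline U$ and $Q_n\overline U\le\overline U$. The iterates of $\underline U$ thus increase to a fixed point $U_n$ between $\underline U$ and $\overline U$, which is continuous because $\zeta$ is atomless. Pick $-nL\le a_n<b_n\le nL$ with $U_n(a_n)=\rho$ and $U_n(b_n)=1-\rho$.

By Helly's theorem, along a subsequence $U_n(a_n+\cdot)\to U_-$ and $U_n(b_n+\cdot)\to U_+$ pointwise, while $a_n/n\to B_-$ and $b_n/n\to B_+\ge B_-$. For each $s$, the point $s+B_\pm+\zeta$ is almost surely a continuity point of $U_\pm$. We can therefore pass to the limit:
$$\mathbb EU_\pm(s+B_\pm+\zeta)=H(U_\pm(s)).$$
So $U_\pm$ are continuous, and their limits at infinity are zeros of $\Delta$. Since $U_-(0)=\rho$ and $U_+(0)=1-\rho$, the function $U_-$ rises from $0$ to $\alpha$ or $1$, and $U_+$ rises from $0$ or $\alpha$ to $1$. By Fubini's theorem,
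$$\int\Delta(U_\pm)\,ds=B_\pm\big(U_\pm(\infty)-U_\pm(-\infty)\big),\qquad\int|\Delta(U_\pm)|\,ds\le\mathbb E|B_\pm+\zeta|.$$
If $U_-(\infty)=\alpha$ then $B_->0$, and if $U_+(-\infty)=\alpha$ then $B_+<0$. These cannot both hold. So one of the two functions is a distribution function $U$, with corresponding bonus $\tilde B$. Put $\tilde\eta=\tilde B+\zeta$.

The lower bound on $|\Delta|$ gives $\int U(1-U)<\infty$. Thus $U$ has a mean, which we set to zero by translation. Let $Z$ be the support of $U$. The function $H\circ U$ has the same support, and it is the distribution function of $X-\tilde\eta$ for $X\sim U$ independent of $\tilde\eta$. Hence $Z-\operatorname{supp}\tilde\eta\subset Z$, and by $(\ast)$ $U$ is strictly increasing. Taking $\tilde\Lambda_0=U$ and $\tilde\varphi=U^{-1}(\mathbb P_0)$ gives the alternative.

Finally, by (14), a law with $\Pr(\zeta>0)<\Delta(\rho)$ forces $\tilde B>0$. A law with $\Pr(\zeta<0)<-\Delta(1-\rho)$ forces $\tilde B<0$. ∎

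The hypotheses hold in BH's parametric model whenever connected candidates have the larger variance, since $H'$ then diverges at both ends and $\Delta$ has one interior zero.

They also hold when $v$ is standard logistic and $\varepsilon$ is normal with variance above $2|B|$. In that case, with $R=e^\eta$,
$$\Delta(p)=p(1-p)\,\mathbb E\frac{R-1}{1+p(R-1)}.$$
The expectation is strictly decreasing in $p$, and $\Delta'$ tends to $\mathbb ER-1>0$ and $\mathbb ER^{-1}-1>0$ at the endpoints. In this example, among independent structures, one exam does not reveal the sign of $B$, while two exams identify everything up to scale.

Part (i) shows that, under its endpoint condition, the anchor can be moved from the error to the information. If $\varepsilon$ is known to be normal with unknown variance, for instance, the structure is identified up to scale with $\Lambda_0$ unknown. Symmetry offers another route, which specifies no distribution.

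**Corollary 2.** *Consider a single exam with full support, and only structures in which $v$ and $w$ are symmetric. The sign of $B$ is identified. If $B\ne0$ and alternatives are scaled to have $\tilde B=B$, then Theorem 1 holds with $t=2|B|$. In particular, if $\Lambda_0$ is also regular, the structure is identified up to scale among symmetric structures with log-concave $\tilde\Lambda_0$.*

*Proof.* Symmetry means that $1-F_0(s)=F_0(-s)$ and $1-F_1(s)=F_1(-s-2B)$, and likewise for the alternative. With $f=\tilde F_0^{-1}\circ F_0$, equation (1) gives $\tilde F_j\circ f=F_j$. Hence $f(-s)=-f(s)$ and $f(-s-2B)=-f(s)-2\tilde B$, so that
$$f(s+2B)=f(s)+2\tilde B.$$
As $f$ is strictly increasing, $B$ and $\tilde B$ have the same sign. After scaling, $f$ has the properties of Lemma 1 with $t=2|B|$. The proof of Theorem 1 uses the second exam only through these properties. ∎

When $B\neq0$, the heteroscedastic logit and probit models are thus identified up to scale within a nonparametric class, from the data that BH use.

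## 5 Discussion and Conclusion

Under full support, a second exam with a different threshold gives explicit bounds on favors. Under the conditions of Theorem 1 it identifies favors and information exactly, up to the unit of measurement. Whenever the whole structure is identified, so is BH's decomposition of the effect of connections, which does not depend on that unit. We close with the limits of these results.

**Common grading.** The two exams must share the grade function and the error distribution of unconnected candidates. BH's Theorem 1 does not assume this, although their pooled specifications do. Theorem 3 shows that the anchor cannot in general be dropped with nothing in its place.

**Limited support.** Full support is demanding, and BH report that support is a problem in their Spanish data. It can be traded for analyticity, a device also used by Fox et al. (2012). Suppose that all structures considered have real-analytic $\Lambda_0$ and $\Lambda_1$ with positive derivatives, and that the range of $\varphi$ only contains an interval. The identities of Lemma 1 then extend from that interval to the line. Theorem 1 and bounds (10) and (11) therefore remain valid within this class.

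**Risk aversion and stochastic bias.** As in BH, $B$ is a difference in thresholds and $\varepsilon$ is extra dispersion in grades. Our results do not separate favors from a risk premium, or information from random favors.

**Estimation.** We have studied identification only. Theorem 1 draws on the far tail and may be hard to exploit in samples. The sum $S$ is built directly from promotion probabilities and seems the better starting point for an estimator.

## Appendix A: Additional Results

The moment condition in Theorem 1(i)(a) is of the smallest possible order.

**Proposition A.1.** *Let $v$ have density $g_0(s)=e^{-|s|}/2$, so that $\lambda=1$. For every $t>0$ and $\gamma\in(0,1)$ there is an independent structure with $\mathbb Ee^{\gamma|\varepsilon|}<\infty$ and $B=0$ that has, with two exams, independent alternatives with both signs of $\tilde B$.*

*Proof.* Fix $\omega\in(\gamma,1)$. Let $\varepsilon$ be logistic with scale $1/\omega$ and density $k$, so that $k(s+y)\le e^{\omega|y|}k(s)$. The density of $X_1$ is $g_1=g_0*k$, and $|g_1'|\le g_1\le Ck$ for a constant $C$. Let $A=1-d^2/dy^2$, acting on distributions. Then $Ag_0$ is the unit mass $\delta_0$, and $Ag_1=k$.

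Let $\phi$ be smooth, $t$-periodic and zero near $0$. For small $|\tau|$, the map $h(y)=y+\tau\phi(y)$ defines an alternative by Lemma 1, up to a recentering that affects neither $\tilde B$ nor independence. Its densities are $\tilde g_j=(g_j\circ h)h'$. For $j=1$, and away from the origin for $j=0$,
$$A\tilde g_j=(Ag_j)(h)\,h'^3+g_j(h)\,(h'-h'^3-h''')-3g_j'(h)\,h'h''.$$
Since $h$ is the identity near the origin, it follows that, uniformly in $y$,
$$A\tilde g_0=\delta_0+q\ \text{ with }\ |q(y)|\le C'|\tau|e^{-|y|},\qquad A\tilde g_1=k\,(1+O(\tau)).$$

In the norm $\sup|\cdot|/k$, convolution with $q$ has operator norm at most $\int|q(y)|e^{\omega|y|}dy=O(\tau)$. For small $|\tau|$, a Neumann series therefore solves $\tilde k+q*\tilde k=A\tilde g_1$, with $\tilde k=k\,(1+O(\tau))>0$. Then $A(\tilde g_0*\tilde k)=A\tilde g_1$. The operator $A$ multiplies Fourier transforms by $1+\xi^2$, so it is injective on integrable functions, and $\tilde g_1=\tilde g_0*\tilde k$. Hence $\tilde k$ is a probability density with a finite mean, and the alternative is independent.

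Finally, $\tilde B=\int D(y+\tau\phi(y))\,dy$ vanishes at $\tau=0$, and its derivative there is
$$\int_{\mathbb R}(g_1-g_0)\,\phi=\int_0^t\Sigma'\phi.$$
By (12), the first Fourier coefficient of $\Sigma$ is nonzero. The continuous function $\Sigma'$ is thus not identically zero, and $\phi$ can be chosen to make the derivative nonzero. Small values of $\tau$ of opposite signs then give values of $\tilde B$ of opposite signs. ∎
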